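\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\Gb}{\bar G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{CDF and Survival Function Estimation with Folded Infinite-Order Kernels: Optimal Deficiency under Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berg and Politis showed that flat-top smoothing of the empirical distribution function saves order $n/\log n$ observations when the characteristic function decays exponentially, and order $n$ when it has compact support. They left both cases untreated for censored data. We extend their bias theorem to right-censored data by folding the time axis with a conformal map, and we determine the largest saving that any estimator can guarantee over the Kaplan--Meier estimator. Under exponential decay the order remains $n/\log n$, with an exact constant that depends on the distance to the end of follow-up. Under compact support and bounded follow-up the order drops to $n/\sqrt{\log n}$, and the exact constant is again found. A saving of order $n$ is possible if and only if the censoring tail has a convergent logarithmic integral. The intermediate orders are determined for regular tails; exponential censoring gives $n/\log\log n$.
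\end{abstract}

\section{Introduction}

We consider estimating a smooth cumulative distribution function (CDF) at a point from right-censored data. Smoothing lowers the mean square error (MSE) of the empirical distribution function, usually in the second-order term \cite{reiss}. The improvement is measured by the deficiency \cite{hl}, the number of extra observations the unsmoothed estimator needs to catch up.

The main theorem of Berg and Politis \cite{bp} bounds the bias of flat-top kernel estimators for uncensored data. The bias is exponentially small if the characteristic function decays exponentially (their Assumption $B$), and zero if it has compact support (Assumption $C$). The resulting deficiencies have orders $n/\log n$ and $n$; see also \cite{cmt} for integrated error. For censored data, Berg and Politis treat only finite smoothness and omit $B$ and $C$ as considerably more complex. They give no bounds over all estimators.

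The difficulty is that a flat-top kernel never has support bounded on one side. It therefore uses the Kaplan--Meier estimator where few or no subjects are at risk, and the error made there can far exceed the smoothing bias. Later work on densities avoids this by assumption. Berg, Politis, Suaray and Zeng \cite{bpsz} assume that the Kaplan--Meier characteristic function has bias $O(1/n)$, and verify this for compactly supported laws, which $B$ and $C$ exclude.

The closest optimality results are those of Golubev and Levit \cite{gl1,gl2}, who developed second-order minimax estimation of a CDF from uncensored data, including analytic classes. The uncensored case of Theorem \ref{thm:exact}(i) below is essentially theirs, as is the use of the van Trees inequality for second-order bounds. Belitser \cite{bel} found the exact risk for estimating an analytic \emph{density} when censoring is not too severe; see also \cite{bl}. Ibragimov \cite{ibr} studied entire densities observed only on an interval. To our knowledge, the optimal deficiency of the Kaplan--Meier estimator has not been determined under either $B$ or $C$.

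Section \ref{sec:est} introduces folded kernels, which use only the data to the left of a chosen point and keep an exponentially small bias. Section \ref{sec:def} gives the optimal deficiencies. They show that the uncensored conclusions do not carry over unchanged, whatever estimator is used. Section \ref{sec:band} selects the fold from the data, and Section \ref{sec:bound} treats positive lifetimes. All proofs are in the appendix.

\section{Estimation with Folded Flat-Top Kernels}\label{sec:est}

Let $X_1,\dots,X_n$ be iid with CDF $F$, survival function $S=1-F$, density $f$ and characteristic function $\phi$. The censoring times $X_i'\in(-\infty,\infty]$ are iid with law $G$ and independent of the $X_i$. We observe $Z_i=X_i\wedge X_i'$ and $1\{X_i\le X_i'\}$. Put
\[
\Gb(x)=P(X_1'\ge x),\qquad Q=-\log\Gb,\qquad H=S\Gb,\qquad \tau=\sup\{x:\Gb(x)>0\}.
\]
Thus $\tau\le\infty$ is the end of follow-up, and $\Gb\equiv1$ means no censoring. Let $\hat F=1-\hat S$ be the Kaplan--Meier estimator, held constant after the largest observation. The smoothness assumptions are those of \cite{bp}.
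\begin{description}
\item[Assumption $B$:] $|\phi(s)|\le De^{-d|s|}$ for all $s$, where $d>0$ and $D>1$.
\item[Assumption $C$:] $\phi(s)=0$ for $|s|\ge b$, where $b>0$.
\end{description}
Our kernels are $K(v)=(2\pi)^{-1}\int\kappa(s)e^{-isv}\,ds$, where $\kappa:\R\to[0,1]$ is even, infinitely differentiable, equal to one on $[-1,1]$ and zero outside $[-4,4]$.

Choose a \emph{fold point} $A\in\R$ and, under Assumption $C$, a number $R>0$. For $x<A$ let
\begin{equation}\label{eq:p}
p(x)=\begin{cases}\bigl(1-e^{-\pi(A-x)/d}\bigr)^{-1/2}&\text{under }B,\\[2pt]
\bigl(1+R/(A-x)\bigr)^{1/2}&\text{under }C,\end{cases}
\qquad \theta(x)=\int_x^Ap(y)\,dy .
\end{equation}
The even function $\gamma(u)=\theta^{-1}(|u|)$ folds $\R$ onto $(-\infty,A]$. The folded estimator is
\begin{equation}\label{eq:est}
\hat F_h(x)=\int K(v)\,\hat F\bigl(\gamma(\theta(x)-hv)\bigr)\,dv,\qquad x<A,
\end{equation}
and $1-\hat F_h$ estimates $S$. Let $F_h$ denote \eqref{eq:est} with $F$ in place of $\hat F$.

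\begin{theorem}\label{thm:bias}
Let $G$ and $A$ be arbitrary, and let $j\ge1$ be an integer.
\begin{itemize}
\item[(i)] Under Assumption $B$, if $h\le d/2$, then $\sup_{x<A}|F_h(x)-F(x)|\le C_jh^je^{-d/h}$.
\item[(ii)] Under Assumption $C$, if $h\le1/b$, then $\sup_{x<A}|F_h(x)-F(x)|\le C_j(h/R)^je^{-\pi R/(2h)}$.
\end{itemize}
The constant $C_j$ depends only on $j$, on bounds for finitely many derivatives of $\kappa$, and in (i) on $d$ and $D$. The bias of $\hat F_h$ obeys the same bounds with $\|K\|_1e^{-nH(A)}$ added.
\end{theorem}

The bounds on $F_h-F$ are uniform in $A$. Letting $A\to\infty$, and then $R\to\infty$, recovers parts (ii) and (iii) of Theorem 1 in \cite{bp} for these kernels.

\section{Deficiency}\label{sec:def}

From now on, fix $G$ and $t<\tau$, and assume that $G$ has no atoms in $(-\infty,t]$. Later atoms, such as administrative censoring at $\tau$, are allowed. Define
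\[
V(x)=\int_{-\infty}^x\frac{dF}{S^2\Gb},\qquad \Gamma(x,y)=S(x)S(y)V(x\wedge y),\qquad
\sigma^2=\Gamma(t,t),\qquad J=\frac{f(t)}{\Gb(t)}.
\]
We write $\sigma_F^2$ and $J_F$ when $F$ varies. By Lemma \ref{lem:km} in the appendix, $n\,\mathrm{MSE}(\hat F(t))=\sigma^2+O(n^{-1/4})$. The \emph{gain} of an estimator $T$ is
\[
\Delta_n(T,F)=\sigma_F^2-n\E_F(T-F(t))^2 .
\]
If $\Delta_n\to0$ and $n^{1/4}\Delta_n\to\infty$, equating the MSEs shows that the deficiency of $\hat F(t)$ relative to $T$ is asymptotic to $n\Delta_n/\sigma^2$. A gain bounded away from zero is an improvement in first-order efficiency.

Fix $a>0$. Let $\cB$ and $\cC$ be the classes of distributions with $f(t)>a$ and $S(t)>a$ that satisfy $B$ and $C$, respectively, with fixed constants. Give them the total variation topology. For a nonempty open subset $\cV$ of either class, the best guaranteed gain, in units of $J$, is
\[
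M_n(\cV)=\sup_T\inf_{F\in\cV}\frac{\Delta_n(T,F)}{J_F}.
\]
The supremum is over all estimators, including those that use $G$ and $\cV$. The set $\cV$ may be the whole class or an arbitrarily small fixed neighborhood.

\begin{theorem}\label{thm:exact}
\begin{itemize}
\item[(i)] For every $\tau\le\infty$ and every nonempty open $\cV\subset\cB$,
\[
M_n(\cV)\sim\frac{2d}{\pi\log n}\sqrt{1-e^{-\pi(\tau-t)/d}} .
\]
\item[(ii)] For every $\tau<\infty$ and every nonempty open $\cV\subset\cC$,
\[
M_n(\cV)\sim\sqrt{\frac{\tau-t}{\pi b\log n}} .
\]
\end{itemize}
\end{theorem}

Neither part restricts how fast $\Gb$ decreases near $\tau$. In the remaining case, Assumption $C$ with unbounded follow-up, the censoring tail determines the rate. Let
\[
N_n=1+\int_1^\infty\frac{\min\{Q(t+x),\sqrt{x\log n}\}}{x^2}\,dx .
\]

\begin{theorem}\label{thm:tail}
Let $\tau=\infty$, and let $\cV\subset\cC$ be nonempty and open.
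\begin{itemize}
\item[(i)] There is $c>0$ such that $M_n(\cV)\ge c/N_n$ for large $n$. This gain is achieved by an estimator \eqref{eq:est} whose tuning depends on $G$.
\item[(ii)] If $\int_1^\infty Q(t+x)x^{-2}\,dx<\infty$, then $M_n(\cV)\asymp1$. Otherwise $M_n(\cV)\to0$.
\item[(iii)] If $Q(t+x)/\sqrt x$ is nondecreasing for large $x$, then $M_n(\cV)\asymp1/N_n$.
\end{itemize}
\end{theorem}

Evaluating $N_n$ gives the following orders.

\begin{corollary}
The largest deficiency of the Kaplan--Meier estimator that can be guaranteed on $\cV$, measured by $nM_n(\cV)$, has the order shown below.
\begin{center}\upshape
\begin{tabular}{lcc}
\hline
Censoring tail & Assumption $B$ & Assumption $C$\\
\hline
no censoring, or $e^{-x^\alpha}$ with $0<\alpha<1$ & $n/\log n$ & $n$\\
$e^{-x}$ & $n/\log n$ & $n/\log\log n$\\
$e^{-x^\alpha}$ with $\alpha>1$ & $n/\log n$ & $n/(\log n)^{(\alpha-1)/(2\alpha-1)}$\\
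$\tau<\infty$ & $n/\log n$ & $n/\sqrt{\log n}$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\section{Bandwidth and Fold Selection}\label{sec:band}

The constants of Theorem \ref{thm:exact} can be approached without knowing $G$ or $\tau$.

\begin{quote}
\textsc{Selection Algorithm}\\
Set aside $n_0=\lceil\sqrt n\,\rceil$ observations, and let $\hat A$ be the $\lceil n_0/\log n\rceil$-th largest of their times $Z_i$. Under $B$ take $h=2d/\log n$. Under $C$ take $h=1/b$ and $R=(\log n)/(\pi b)$. From the remaining observations compute $\hat T=\hat F_h(t)$ with fold point $\hat A$. If $\hat A\le t$, put $\hat T=\hat F(t)$.
\end{quote}

The kernel affects the gain only through
\[
\psi(K)=\frac12\iint|u-v|K(u)K(v)\,du\,dv=\frac1{2\pi}\int\frac{1-\kappa(s)^2}{s^2}\,ds ,
\]
where the second form follows from $|x|=\pi^{-1}\int(1-\cos sx)s^{-2}\,ds$. If $\kappa$ vanishes outside $[-\lambda,\lambda]$, then $1/\lambda\le\pi\psi(K)\le1$. Hence $\pi\psi(K)$ can be made arbitrarily close to one.

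\begin{theorem}\label{thm:attain}
In either case of Theorem \ref{thm:exact}, let $\mu_n$ be the right-hand side displayed there. Uniformly over the whole class $\cB$ or $\cC$,
\[
\Delta_n(\hat T,F)=\bigl(\pi\psi(K)+o(1)\bigr)J_F\,\mu_n .
\]
In particular, the deficiency of $\hat F(t)$ relative to $\hat T$ is asymptotic to $\pi\psi(K)J\,n\mu_n/\sigma^2$.
\end{theorem}

\section{Boundary Correction and Standardization}\label{sec:bound}

Assumptions $B$ and $C$ make $f$ analytic on $\R$, so they cannot hold for a positive lifetime on its original scale. They can be imposed on its logarithm, since the Kaplan--Meier estimator commutes with increasing changes of time. For example, the logarithm of a Weibull variable with shape $k$ has $|\phi(s)|^2=(\pi s/k)/\sinh(\pi s/k)$, so $B$ holds for every $d<\pi/(2k)$.

With $t$ and $\tau$ expressed on the original scale, the square root in Theorem \ref{thm:exact}(i) becomes $\sqrt{1-(t/\tau)^{\pi/d}}$. For $d=1/2$ and $t=0.9\tau$ this is about $0.70$. Ending the study at $\tau$ thus removes $30\%$ of the attainable gain at $t$, although it leaves $\hat F(t)$ unchanged.

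Truncating $\hat T$ to $[0,1]$ cannot increase its MSE, so the guaranteed gains remain valid after truncation.

\section{Discussion and Conclusions}

For an analytic distribution, follow-up after time $t$ carries information about $F(t)$, and Theorems \ref{thm:exact} and \ref{thm:tail} measure how much. The folds account for the cost of continuing $F$ analytically past the data. Conformal maps play a similar role in numerical analytic continuation \cite{dt,tref}. Under Assumption $C$, the least favorable perturbations oscillate near $t$ faster than their highest frequency, a phenomenon known as superoscillation \cite{berry}. Such functions must be very large elsewhere, and heavy censoring hides that region.

As in the bias and deficiency results of \cite{bp}, the tuning uses $d$ or $b$. We have not treated adaptation to these parameters, or finite smoothness. We have also not found the constants in Theorem \ref{thm:tail}, or the exact order for irregular tails with divergent integral.

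\appendix
\section{Technical Proofs}

Write $L=\log n$, and let $c,C$ denote positive constants that may change from line to line. A function has \emph{type $\beta$} if it is entire of exponential type at most $\beta$. We use three standard facts about such a function $g$ \cite{boas}. If $g$ is bounded on $\R$, then $|g(x+iy)|\le e^{\beta|y|}\sup_\R|g|$. If $g$ is integrable on $\R$, then $\int|g(x+iy)|\,dx\le e^{\beta|y|}\|g\|_1$, and its Fourier transform vanishes for $|s|\ge\beta$.

Under $C$, $F$ has type $b$. Under $B$, Fourier inversion extends $f$ to the strip $|y|<d$ with $|f(x+iy)|\le D/(\pi(d-|y|))$, so
\begin{equation}\label{eq:strip}
|F(x+iy)|\le1+\frac D\pi\log\frac d{d-|y|}.
\end{equation}
Assumption $C$ implies $B$ with $d=1$ and $D=e^b$. In either class, $f$ and $f'$ are uniformly bounded on $\R$.

\subsection{Bias and variance}

\begin{lemma}\label{lem:km}
For $x\le A$, $|\E\hat F(x)-F(x)|\le e^{-nH(A)}$. If $H(A)\ge n^{-1/6}$, then for $x,y\le A$
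\[
\bigl|n\E[(\hat F-F)(x)(\hat F-F)(y)]-\Gamma(x,y)\bigr|\le Cn^{-1/4},
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $Z^*=\max Z_i$, $Y(u)=\#\{i:Z_i\ge u\}$ and $\rho=n1\{Y>0\}/Y$. Since $F$ is continuous and $S>0$, the process $\xi(x)=1-(\hat S/S)(x\wedge Z^*)$ is a centered martingale with
\begin{equation}\label{eq:mart}
n\E\xi(x)\xi(y)=\int_{-\infty}^{x\wedge y}\E[\hat S(u-)^2\rho(u)]\,\frac{dF(u)}{S(u)^3};
\end{equation}
see \cite[Section 3.2]{gill}. On $(-\infty,A]$ we have $\hat F-F=S\xi$ unless $Y(A)=0$, an event of probability at most $e^{-nH(A)}$. Both sides, and their difference, are bounded by one. This proves the first claim.

Now let $\varepsilon=H(A)\ge n^{-1/6}$ and $u\le A$. The variable $Y(u)$ is binomial with mean $nH(u)$, and $P(Y<nH/2)\le e^{-n\varepsilon/8}$. Off this event, $|\rho-1/H|\le2|Y-nH|/(nH^2)$. Hence $\E|\rho-1/H|\le Cn^{-1/2}\varepsilon^{-3/2}$, and in particular $\E\rho\le C/\varepsilon$. Also
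\begin{equation}\label{eq:half}
S(x)S(y)\int_{-\infty}^{x\wedge y}S^{-3}\,dF\le\tfrac12 .
\end{equation}
Thus \eqref{eq:mart} gives $\E(\hat S-S)^2\le C/(n\varepsilon)$ on $(-\infty,A]$. It follows that
\[
\bigl|\E[\hat S(u-)^2\rho]-S^2/H\bigr|\le\E|\rho-1/H|+\frac2\varepsilon\E|\hat S(u-)-S|\le Cn^{-1/2}\varepsilon^{-3/2}\le Cn^{-1/4}.
\]
Substitute this in \eqref{eq:mart} and use \eqref{eq:half} again.
\end{proof}

\noindent\textsc{Proof of Theorem \ref{thm:bias}.}
The final assertion follows from Lemma \ref{lem:km}. For the others, put $K_h(u)=K(u/h)/h$ and
\[
\chi(u)=-\frac1{\pi u}\int_1^4\kappa'(s)e^{isu/h}\,ds .
\]
The only singularity of $\chi$ is a simple pole at $0$ with residue $1/\pi$, and $\chi(-\bar u)=-\overline{\chi(u)}$. Integration by parts gives $K_h=\im\chi$ on $\R\setminus\{0\}$, and $|\chi(u)|\le C_jh^j|u|^{-j-1}e^{-\im u/h}$ for $\im u\ge0$. Therefore
\begin{equation}\label{eq:line}
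\int_{\im u=y}|\chi(u)|\,|du|\le C_j(h/y)^je^{-y/h},\qquad y>0.
\end{equation}
Fix $x_0<A$ and let $u_0=\theta(x_0)$. Then $F_h(x_0)=\int K_h(u-u_0)F(\gamma(u))\,du$.

(i) Solving \eqref{eq:p} gives
\begin{equation}\label{eq:cosh}
\gamma(u)=A-\frac{2d}\pi\log\cosh\frac{\pi u}{2d}.
\end{equation}
This is analytic for $|\im u|<d$. It satisfies $|\im\gamma(u)|\le|\im u|$ there, because $\arg\cosh(x+iy)=\arctan(\tanh x\tan y)$. By Cauchy's theorem, with an indentation at $u_0$,
\[
F_h(x_0)-F(x_0)=\im\int_{\im u=d-h}\chi(u-u_0)F(\gamma(u))\,du .
\]
Apply \eqref{eq:strip} and \eqref{eq:line}, using $j+1$ in place of $j$ to absorb the logarithm.

(ii) Translate so that $A=0$. In the upper half-plane let $\Theta(z)=\int_0^z(1-R/\zeta)^{1/2}\,d\zeta$, with the principal root. Its boundary values equal $-\theta$ on $(-\infty,0]$, run along the imaginary axis from $0$ to $i\pi R/2$ on $[0,R]$, and have imaginary part $\pi R/2$ on $[R,\infty)$. Also $\Theta(z)=z+O(\log|z|)$ at infinity. The Phragm\'en--Lindel\"of principle gives $\im\Theta(z)\ge\im z$, and so $|F(z)|\le e^{\im\Theta(z)/h}$. The function
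\[
\Xi=\bigl[\chi(\Theta-u_0)+\chi(\Theta+u_0)\bigr]\Theta'F
\]
is therefore analytic in the upper half-plane and $O(|z|^{-2})$ at infinity. On the boundary it has an integrable singularity at $0$ and a simple pole at $x_0$ with residue $F(x_0)/\pi$. Hence $\mathrm{p.v.}\int_\R\Xi=iF(x_0)$.

Take imaginary parts. The half-line $(-\infty,0)$ contributes $F_h(x_0)$. The interval $(0,R)$ contributes nothing, since both the bracket and $\Theta'$ are purely imaginary there. On $(R,\infty)$ we have $|F|\le1$, so the contribution is at most twice \eqref{eq:line} with $y=\pi R/2$. \qed

\begin{lemma}\label{lem:var}
Fix $c_0,C_0>0$, and let $F$ range over $\cB$ or $\cC$. Put $\ell=h/p(t)$. Suppose that $A\ge t+c_0$, $H(A)\ge n^{-1/6}$, and
\begin{equation}\label{eq:dom}
|K(v)|\,\Gb\bigl((t+\ell|v|)\wedge A\bigr)^{-1/2}\le C_0(1+|v|)^{-3}\quad\text{for all }v .
\end{equation}
Then
\[
\Delta_n(\hat F_h(t),F)=\ell\,\bigl(J\psi(K)+\zeta\bigr)+O\bigl(n^{-1/4}+n(F_h(t)-F(t))^2\bigr),
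\]
where $\zeta\to0$ as $\ell\to0$. Both remainders are uniform in $F,K,A,R,n$.
\end{lemma}

\begin{proof}
Let $x(v)=\gamma(\theta(t)-hv)$. By Lemma \ref{lem:km}, $n$ times the MSE equals
\[
\iint K(u)K(v)\Gamma(x(u),x(v))\,du\,dv
\]
up to the stated $O$-term. Both choices in \eqref{eq:p} satisfy $0\le p'(x)/p(x)\le1/(2(A-x))$. Consequently $x(v)\le(t+\ell|v|)\wedge A$ for all $v$, and $x(v)=t+\ell v+O(\ell^2v^2)$ uniformly when $\ell|v|$ is small.

Since $\Gb$ is continuous at $t$ and $S(t)^2V'(t)=J$, we have, uniformly in $F$,
\[
\Gamma(t+y,t+z)=\sigma^2+c_F(y+z)-\tfrac12J|y-z|+o(|y|+|z|),
\]
with $c_F$ bounded. Thus
\[
\ell^{-1}\bigl[\Gamma(x(u),x(v))-\sigma^2\bigr]-c_F(u+v)+\tfrac12J|u-v|
\]
tends to zero as $\ell\to0$, uniformly for bounded $(u,v)$. Its modulus is at most
\[
C(|u|+|v|)\,\Gb(x(u))^{-1/2}\,\Gb(x(v))^{-1/2}.
\]
For small $\ell(|u|+|v|)$ this follows from the expansion. Otherwise it follows from $\Gamma(x,x)\le1/\Gb(x)$ and the Cauchy--Schwarz inequality. By \eqref{eq:dom}, the integral of this remainder against $K(u)K(v)$ tends to zero uniformly. The linear term integrates to zero because $K$ is even.
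\end{proof}

\subsection{Attaining the gains}

\noindent\textsc{Proof of Theorem \ref{thm:attain}.}
Fix $x\in(t,\tau)$. Then $\inf_FS(x)>0$ over the class. Otherwise \eqref{eq:strip} and Montel's theorem would give an analytic limit of survival functions that vanishes on $[x,\infty)$ and is at least $a$ at $t$. Hence $\inf_FH(x)>0$. Moreover, $\{z:H(z)<1/(2L)\}$ is an upper half-line to which $Z_1$ gives probability at most $1/(2L)$. By Hoeffding's inequality, the event
\[
x\le\hat A\le\tau,\qquad H(\hat A)\ge1/(2L)
\]
fails with probability $O(n^{-2})$, uniformly in $F$. As $|\hat T|\le\|K\|_1$, its complement contributes $O(1/n)$ to the gain.

Condition on a value of $\hat A$ in this event, and put $c_0=x-t$. Then $\ell\asymp L^{-1}$ under $B$, and $\ell\asymp L^{-1/2}$ under $C$. The factor $\Gb^{-1/2}$ in \eqref{eq:dom} is bounded if $\ell|v|\le c_0$, and is at most $\sqrt{2L}\le C|v|$ otherwise. So \eqref{eq:dom} holds, since $K$ is a Schwartz function. Theorem \ref{thm:bias} with $j=2$ gives $n(F_h(t)-F(t))^2=O(L^{-4})$. Setting aside $n_0$ observations changes the gain by $O(n^{-1/2})$.

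By Lemma \ref{lem:var}, the conditional gain is $(J\psi(K)+o(1))\ell$. Now $\ell$ lies between its values for $A=x$ and $A=\tau$, where $p\equiv1$ if $A=\infty$. The latter value is asymptotic to $\pi\mu_n$. The limiting ratio of the two values tends to one as $x\uparrow\tau$, which finishes the proof. \qed

\medskip
The next lemma is Ingham's construction \cite{ingham}.

\begin{lemma}\label{lem:ing}
Let $g\ge0$ be nondecreasing on $[1,\infty)$, with $I=\int_1^\infty g(x)x^{-2}\,dx<\infty$. There is a symmetric law on $[-eI,eI]$ whose characteristic function satisfies $|W(x)|\le e^{1-g(|x|)}$ for $|x|\ge1$.
\end{lemma}

\begin{proof}
For $j\ge1$ let $x_j=\inf\{x\ge1:g(x)\ge j\}$, discarding infinite values. Then $\sum1/x_j\le I$. Take $W(x)=\prod_j\sin(ex/x_j)/(ex/x_j)$. At least $\lfloor g(|x|)\rfloor$ factors have modulus at most $1/e$.
\end{proof}

\noindent\textsc{Proof of Theorem \ref{thm:tail}(i).}
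Translate so that $t=0$. For a small $\delta>0$ let
\[
A=\sup\{x\in[1,\delta L]:Q(y)\le\sqrt{yL}\text{ for all }y\in[1,x]\}.
\]
For large $n$, $A\ge2$. As $Q$ is left-continuous, $Q(x\wedge A)\le\min\{Q(x),\sqrt{xL}\}$ for $x\ge1$, and $Q(A)\le\sqrt\delta L$. If $A<\delta L$, then $Q\ge\sqrt{AL}$ on $(A,\infty)$, so $N_n\ge\sqrt{L/A}$. Thus in either case the choice $R=L/(\pi b)$ gives $p(0)\le CN_n$.

We next bound $S(A)$ from below. Let $\omega(z)$ be the harmonic measure of $[A,\infty)$ in the upper or lower half-plane containing $z$. The two-constants theorem gives $\log|S(z)|\le b|\im z|+\omega(z)\log S(A)$. By scaling, the mean of $\omega$ on $|z|=A$ is an absolute constant $c>0$. Since $\log|S|$ is subharmonic,
\[
\log a\le\log S(0)\le b\delta L+c\log S(A).
\]
Fixing $\delta$ small enough ensures $H(A)\ge n^{-1/6}$ for all $F\in\cC$ and large $n$.

Take $W$ from Lemma \ref{lem:ing} with $g(x)=Q(x\wedge A)/2$, so that $I\le N_n/2$. Let $K_0$ be a kernel whose transform is one on $[-2,2]$ and zero outside $[-3,3]$. Set
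\[
\ell=\varepsilon/N_n,\qquad h=\ell p(0),\qquad K(v)=K_0(v)W(\ell v).
\]
For small $\varepsilon$ we have $h\le1/b$, and $\kappa$ is the transform of $K_0$ convolved with a symmetric law on $[-1,1]$. So $K$ is a kernel of the permitted form, the derivatives of $\kappa$ are uniformly bounded, and $\psi(K)\ge1/(4\pi)$.

The bound on $W$ gives \eqref{eq:dom} with $C_0$ independent of $\varepsilon$ and $n$. Theorem \ref{thm:bias} gives $n(F_h(0)-F(0))^2=O(L^{-2})$, while $N_n\le1+2\sqrt L$. Since $J\ge a$, Lemma \ref{lem:var} yields $\Delta_n/J\ge\varepsilon/(8\pi N_n)$ for a fixed small $\varepsilon$ and all large $n$. \qed

\subsection{Bounds for all estimators}

Fix $F\in\cV$ and an auxiliary CDF $F_1=1-S_1$ with an analytic density $f_1\le Cf$. Put
\[
U_*(x)=\Gamma(x,t),\qquad w=(U_*/S_1)'/f_1 .
\]
For bounded real functions $w_n$, define $e_n=w_n-w$ and
\begin{equation}\label{eq:U}
U_n(x)=S_1(x)\int_{-\infty}^xw_n\,dF_1,\qquad
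U_n'(x)=f_1(x)\Bigl(S_1(x)w_n(x)-\int_{-\infty}^xw_n\,dF_1\Bigr).
\end{equation}
The next lemma reduces the problem to approximating $w$ by analytic functions that are not too large.

\begin{lemma}\label{lem:vt}
Let $\eta>0$ and $\sup_\R|w_n|=O(n^{1/2-2\eta})$. Suppose that, for large $n$ and all $|\varepsilon|\le n^{-1/2+\eta}$, $F+\varepsilon U_n$ satisfies the assumption ($B$ or $C$) defining the class. Let
\[
D_n=\Bigl(\int e_n^2\frac{(S_1f_1)^2\Gb}f\,dx\Bigr)^{1/2}+C_*\sup_x\Gb(x)^{1/2}\int_{-\infty}^x|e_n|\,dF_1,
\]
where $C_*$ is a suitable constant depending on $F,F_1$, and $C_*=0$ if $F_1=F$. If $D_n=O(1)$, then
\[
M_n(\cV)\le(1+o(1))D_n^2/J+O(n^{-\eta}).
\]
Moreover, $D_n^2\le C\int e_n^2\Gb\,dF_1$.
\end{lemma}

\begin{proof}
Consider the Hilbert seminorm $\|U\|^2=\int\{(U/S)'\}^2S^2\Gb/f\,dx$. Since $(U_*/S)'=S(t)V'1_{(-\infty,t]}$, we have $\langle U_n,U_*\rangle=U_n(t)$ and $\|U_*\|^2=\sigma^2$. The integrand defining $\|U\|^2$ equals $(U')^2\Gb/f+(U^2/S)'\Gb$. By Fubini's theorem,
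\[
\|U_n\|^2=\int\frac{(U_n')^2}f\,\Gb\,dx+\int_\R\frac{U_n^2}S\,dG .
\]
This is the Fisher information at $\varepsilon=0$ of one censored observation from $F_\varepsilon=F+\varepsilon U_n$.

With $r=S_1/S$,
\[
\Bigl(\frac{U_n-U_*}S\Bigr)'=rf_1e_n+r'\int_{-\infty}^xe_n\,dF_1,\qquad |r'|S=|rf-f_1|\le C_*f .
\]
Hence $\|U_n-U_*\|\le D_n$.

By \eqref{eq:U}, $U_n(\pm\infty)=0$, and $F_\varepsilon$ has density $f(1+O(n^{-\eta}))$ uniformly. So $F_\varepsilon\in\cV$ for large $n$. Along this family, the Fisher information, $\sigma^2$ and $J$ change by factors $1+O(n^{-\eta})$. The cosine-squared prior on $|\varepsilon|\le n^{-1/2+\eta}$ has information $\pi^2n^{1-2\eta}$. The van Trees inequality \cite{gilllevit} therefore gives, for every $T$,
\begin{align*}
\sup_\varepsilon n\E_\varepsilon(T-F_\varepsilon(t))^2
&\ge\frac{U_n(t)^2}{\|U_n\|^2(1+O(n^{-\eta}))+\pi^2n^{-2\eta}}\\
&\ge2U_n(t)-\|U_n\|^2-O(n^{-\eta})
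=\sigma^2-\|U_n-U_*\|^2-O(n^{-\eta}).
\end{align*}
This proves the bound on $M_n$. The last claim follows from $f_1\le Cf$, the Cauchy--Schwarz inequality and the monotonicity of $\Gb$.
\end{proof}

Let $\Sigma(z)=\frac12+\frac1\pi\int_0^z\frac{\sin y}y\,dy$. For $q$ of bounded variation on $\R$, put
\[
q_s(u)=q(-\infty)+\int\Sigma(s(u-v))\,dq(v).
\]
Then $q_s$ is entire, $|q_s(u)|\le Ce^{s|\im u|}$, and $q_s$ is even if $q$ is.

\begin{lemma}\label{lem:low}
Suppose $q$ has finitely many jumps, of sizes $a_i$ at points $v_i$. Let $\rho\ge0$ be bounded, integrable and continuous at each $v_i$. As $s\to\infty$,
\[
s\int(q_s-q)^2\rho\to\frac1\pi\sum_ia_i^2\rho(v_i),\qquad \sqrt s\int|q_s-q|\,\rho\to0 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda=\Sigma-1_{(0,\infty)}$. Its Fourier transform has modulus $1\{|\omega|>1\}/|\omega|$, so $\|\Lambda\|_2^2=1/\pi$. Almost everywhere, $(q_s-q)(u)=\int\Lambda(s(u-v))\,dq(v)$. The nonatomic part $\mu$ of $dq$ contributes a function with squared $L^2$ norm $(2\pi)^{-1}\int_{|\omega|>s}|\hat\mu(\omega)|^2\omega^{-2}\,d\omega$. This is $o(1/s)$, because $\int_{-T}^T|\hat\mu|^2=o(T)$ by Wiener's lemma. Finally, $\sqrt s\,\Lambda(s(u-v_i))$ has squared norm $1/\pi$, and its $L^2$ mass concentrates at $v_i$. Both limits follow.
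\end{proof}

Theorem \ref{thm:attain}, with $\pi\psi(K)$ close to one, already gives $\liminf M_n/\mu_n\ge1$ in both parts of Theorem \ref{thm:exact}. It remains to bound $M_n$ from above, and for this we may choose any convenient $F\in\cV$. Among laws satisfying $B$ or $C$, $f(t)$ is continuous in total variation, by Fourier inversion and dominated convergence. Small changes that preserve the assumption therefore keep $F$ in $\cV$.

\medskip
\noindent\textsc{Proof of Theorem \ref{thm:exact}(i).}
Mix a member of $\cV$ with a small amount of the Cauchy law of scale $d$, and convolve with a narrow Fej\'er kernel. This gives $F\in\cV$ whose $\phi$ has compact support and satisfies $|\phi(s)|\le D'e^{-d|s|}$ with $D'<D$. Take $F_1=F$. Then
\[
w=S(t)1_{(-\infty,t]}/(S^2\Gb)
\]
has bounded variation, and its only jump is at $t$, of modulus $1/H(t)$. Fix a small $\eta>0$ and let $s=(1-4\eta)L/(2d)$.

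If $\tau=\infty$, take $q=w$ and $w_n=q_s$. If $\tau<\infty$, take $q=w\circ\gamma$, with $\gamma$ as in \eqref{eq:cosh} for $A=\tau$. The map $\gamma$ sends the strip $|\im u|<d$ onto itself and identifies only $u$ with $-u$. Since $q_s$ is even, $w_n\circ\gamma=q_s$ defines an analytic function $w_n$ on the strip, real on $\R$. In both cases $|w_n|\le Ce^{sd}=Cn^{1/2-2\eta}$ on the strip.

Since $f$ has finite type, $f$ and $S$ are bounded on the strip, and $f$ has bounded $L^1$ norms on its horizontal lines. By \eqref{eq:U}, $\int|U_n'(x+iy)|\,dx\le Cn^{1/2-2\eta}$ for $|y|<d$. Shifting the contour bounds the Fourier transform of $U_n'$ at $\omega$ by $Cn^{1/2-2\eta}e^{-d|\omega|}$. As $D'<D$, the perturbations in Lemma \ref{lem:vt} satisfy $B$.

Apply Lemma \ref{lem:low} with $\rho=S^2\Gb f$ if $\tau=\infty$, and with $\rho(u)=(S^2\Gb f)(\gamma(u))|\gamma'(u)|1\{u>0\}$ otherwise. It gives
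\[
D_n^2\sim\frac J{\pi s}\sqrt{1-e^{-\pi(\tau-t)/d}} .
\]
Lemma \ref{lem:vt} and $\eta\downarrow0$ complete the proof. \qed

\medskip
\noindent\textsc{Preparations under Assumption $C$.}
Fix $\beta\in(0,b/2)$ and put $b_1=b-2\beta$. Let $f_1$ be the convolution of the density $c(1+x^2)^{-5}$ with a Schwartz density of type $\beta$. Then $f_1$ has type $\beta$, has bounded derivatives, and satisfies $f_1\asymp(1+|x|)^{-10}$.

The set $\cV$ contains a CDF $F_2=1-S_2$ with a Schwartz density $f_2$. To obtain one, dilate a density in $\cV$ slightly so that its type is below $b$. Then multiply by $g(\varepsilon x)$, where $g\ge0$ is a Schwartz function of finite type with $g(0)=1$ and $\varepsilon$ is small, and normalize. Take $F=(1-\alpha)F_2+\alpha F_1\in\cV$ with $\alpha>0$ small.

For $x<t$,
\[
w=\frac{S(t)}{S_1}\,\frac f{f_1}\Bigl(\frac1{S\Gb}-V\Bigr)+\frac{U_*}{S_1^2},
\]
and for $x>t$, $w$ is a constant multiple of $(S_2/S_1)'/f_1$. Since $f_2$ is Schwartz, $w$ has bounded variation on $\R$. Its only jump is at $t$, of modulus $J/(S_1f_1)(t)$.

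If $w_n$ is bounded and has type $b_1$, then $U_n'$ is integrable and has type $b$, by \eqref{eq:U}. The perturbations in Lemma \ref{lem:vt} then satisfy $C$.

We also need a multiplier. Rescaling the function of Lemma \ref{lem:ing} for $g(x)=x^{2/3}$ gives a real even function $m$ of type $b_1/2$, with $m(0)=1$ and $|m(x)|\le\min\{1,C_1e^{-\sqrt{|x|}}\}$. For integers $k\ge1$, the function $m_k(x)=m(x/k)^k$ has type $b_1/2$, and on $\R$
\begin{equation}\label{eq:mk}
|m_k(x)|\le\min\{1,C_1^ke^{-\sqrt{k|x|}}\},\qquad |1-m_k(x)|\le Cx^2/k .
\end{equation}

\noindent\textsc{Proof of Theorem \ref{thm:exact}(ii).}
We first construct a bounded substitute of type $b_1$ for $\cos(\omega\sqrt y)$, using a classical integral for Weber's equation. For $\omega>0$ let $\lambda=\omega^2/(8b_1)$ and
\[
g(v)=(1-v)^{-3/4-i\lambda}(1+v)^{-3/4+i\lambda},\qquad
P_\omega(y)=\frac{\int_{-1}^1e^{ib_1yv}g(v)\,dv}{\int_{-1}^1g(v)\,dv}.
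\]
This function has type $b_1$, and it is real on $\R$ because $g(-v)=\overline{g(v)}$. The denominator is $2^{-1/2}\mathrm B(\frac14-i\lambda,\frac14+i\lambda)$, where $\mathrm B$ is Euler's beta function. By Stirling's formula,
\begin{equation}\label{eq:Psup}
\sup_\R|P_\omega|\le C(1+\lambda)^{1/2}e^{\pi\lambda}.
\end{equation}
Since $((1-v^2)g)'=-(v/2+2i\lambda)g$, integration by parts gives
\[
yP_\omega''+\tfrac12P_\omega'+(b_1^2y+2b_1\lambda)P_\omega=0 .
\]
So $z(u)=P_\omega(u^2)$ solves $z''+(\omega^2+4b_1^2u^2)z=0$, with $z(0)=1$ and $z'(0)=0$. The quantity $z^2+(z')^2/(\omega^2+4b_1^2u^2)$ is nonincreasing for $u\ge0$, so $|z|\le1$. Variation of constants now gives
\begin{equation}\label{eq:Pcos}
|P_\omega(u^2)-\cos\omega u|=\frac{4b_1^2}\omega\Bigl|\int_0^u\sin(\omega(u-v))\,v^2z(v)\,dv\Bigr|\le\frac{C|u|^3}\omega .
\end{equation}

Let $q(u)=w(\tau-u^2)$, and for a small $\eta>0$ set
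\[
s=\sqrt{4(1-6\eta)b_1L/\pi},\qquad s_1=s^{3/4},\qquad k=\lceil s_1^2\rceil .
\]
As $q$ is even, $q_s(u)-q_{s_1}(u)=\int_{s_1}^s\tilde q(\omega)\cos(\omega u)\,d\omega$, where $\tilde q(\omega)=-(\pi\omega)^{-1}\int\sin(\omega v)\,dq(v)=O(1/\omega)$. Define
\[
w_n(\tau-y)=q_{s_1}(\sqrt y)\,m_k(y)+\int_{s_1}^s\tilde q(\omega)P_\omega(y)\,d\omega .
\]
The function $q_{s_1}(\sqrt y)$ is entire and bounded by $Ce^{s_1\sqrt{|y|}}$, so $w_n$ has type $b_1$. On $\R$, the first term is at most $CC_1^k=n^{o(1)}$ by \eqref{eq:mk}. The second is at most $n^{1/2-3\eta+o(1)}$ by \eqref{eq:Psup}. Thus $w_n$ meets the size condition of Lemma \ref{lem:vt}. By \eqref{eq:mk} and \eqref{eq:Pcos},
\[
|w_n(\tau-u^2)-q_s(u)|\le C(1+u^4)s^{-3/4},\qquad u\in\R.
\]

Only $x\le\tau$ matters in $D_n$. Substitute $x=\tau-u^2$ with $u>0$. The weights in the two terms of $D_n$ become $2u\,((S_1f_1)^2\Gb/f)(\tau-u^2)$ and $2uf_1(\tau-u^2)$. Both are bounded and have finite eighth moments. Replacing $w_n(\tau-u^2)$ by $q_s(u)$ therefore changes $D_n$ by $O(s^{-3/4})$. By Lemma \ref{lem:low}, the second term is $o(s^{-1/2})$ and
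\[
D_n^2\sim\frac{2J\sqrt{\tau-t}}{\pi s}=J\sqrt{\frac{\tau-t}{\pi(1-6\eta)b_1L}} .
\]
Apply Lemma \ref{lem:vt}, and let $\eta\downarrow0$ and $\beta\downarrow0$. \qed

\medskip
\noindent\textsc{Proof of Theorem \ref{thm:tail}(ii).}
Take $t=0$. If the integral converges, then $N_n$ is bounded and part (i) gives $M_n\ge c$. Also $M_n\le\sigma_F^2/J_F$ for any $F\in\cV$.

Suppose that it diverges. We use the Levinson--Beurling theorem \cite[Chapter VII]{koosis}: if a finite complex measure $\mu$ satisfies
\[
\int_1^\infty x^{-2}\log\frac1{|\mu|([x,\infty))}\,dx=\infty
\]
and its Fourier transform vanishes on an interval, then $\mu=0$. For $g\in L^2(\Gb\,dF_1)$, the measure $d\mu=g\Gb\,dF_1$ has $|\mu|([x,\infty))\le C\Gb(x)^{1/2}$, so it satisfies the integral condition. Hence real trigonometric polynomials with frequencies in $[-b_1,b_1]$ are dense in real $L^2(\Gb\,dF_1)$.

Take $w_n$ to be one such polynomial, not depending on $n$. Lemma \ref{lem:vt} gives $\limsup M_n\le C\int(w_n-w)^2\Gb\,dF_1$, which can be made arbitrarily small. Together with part (i), this proves $M_n\to0$. \qed

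\medskip
\noindent\textsc{Proof of Theorem \ref{thm:tail}(iii).}
Take $t=0$. By parts (i) and (ii), it suffices to prove $M_n\le C/N_n$ when the integral diverges. In that case $N_n\to\infty$ and $Q(x)/\sqrt x\to\infty$. We construct a function of fixed type with slope of order at least $N_n$ at zero, turn it into an approximate step, and superpose steps to approximate $w$.

\emph{A function with a large slope.} Let $Q(x)/\sqrt x$ be nondecreasing on $[x_0,\infty)$, where $x_0\ge1$. Put
\[
g(x)=\min\{Q(x)/\sqrt x,\sqrt L\},\qquad x_l=4^lx_0,\qquad g_l=g(x_l)\ \ (l\ge0),\qquad g_{-1}=0.
\]
For a small $\delta>0$, let $j_l=\lfloor\delta(g_l-g_{l-1})\sqrt{x_l}\rfloor$ and $\nu=\sum_lj_l/x_l$. Only finitely many $j_l$ are nonzero. Summation by parts, and the bound $\int_{x_{l-1}}^{x_l}g(x)x^{-3/2}\,dx\le2g_l/\sqrt{x_l}$, give
\begin{equation}\label{eq:nu}
\nu\ge\frac\delta2\sum_l\frac{g_l}{\sqrt{x_l}}-\frac43\ge\frac\delta4N_n-O(1).
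\end{equation}
Define the entire functions
\[
y(z)=\cos\bigl(\tfrac\pi2\sqrt{1-z}\bigr),\qquad \Pi_0=1+iy-y^2,\qquad \Pi(z)=\prod_l\Pi_0(z/x_l)^{j_l}.
\]
They have order at most $1/2$. We have $\Pi_0(0)=1$ and $\Pi_0'(0)=i\pi/4$. On $(-\infty,1]$, $|\Pi_0|^2=1-y^2+y^4\le1$, and for $x\ge1$, $|\Pi_0(x)|\le e^{5\sqrt x}$. It follows that $\Pi(0)=1$, $\Pi'(0)=i\pi\nu/4$, $|\Pi''|\le C\nu^2$ on $[-1,1]$, and $|\Pi|\le1$ on $(-\infty,x_0]$. For $x>x_0$,
\[
\log|\Pi(x)|\le5\sqrt x\sum_{x_l<x}\frac{j_l}{\sqrt{x_l}}\le5\delta\min\{Q(x),\sqrt{xL}\}.
\]
Let $k=\lceil25\delta^2L\rceil$ and
\[
P(z)=m_k(z)\,\frac{\Pi(z)-\overline{\Pi(\bar z)}}{2i}.
\]
Then $P$ has type $b_1/2$, is real on $\R$, and vanishes at zero. Fix $\delta\le1/20$ so small that $C_1^{2k}\le Cn^{1/4}$. By \eqref{eq:mk},
\[
P^2\le1\ \text{ on }(-\infty,1],\qquad P(x)^2\le\min\{e^{Q(x)/2},Cn^{1/4}\}\ \text{ for }x>1 .
\]
By Taylor's formula and \eqref{eq:mk}, $|P(x)|\ge\nu|x|/4$ for $|x|\le c/\nu$.

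\emph{An approximate step.} Let
\[
\Phi(x)=\int_{-\infty}^x\frac{P(v)^2}{v^2}\,dv\Big/\int_{-\infty}^1\frac{P(v)^2}{v^2}\,dv .
\]
The denominator is at least $c\nu$. So $\Phi$ has type $b_1$, $\sup_\R|\Phi|\le Cn^{1/4}$, and
\begin{equation}\label{eq:step}
|\Phi(x)-1\{x>0\}|\le\frac C{1+\nu|x|}+\frac C\nu e^{Q(x)/2}1\{x>1\}.
\end{equation}
For $v\in\R$ let $\Phi_v(x)=\Phi((x-v)/(1+|v|))$. We claim that, uniformly in $v$,
\begin{equation}\label{eq:stepv}
\int\bigl(\Phi_v(x)-1\{x>v\}\bigr)^2\Gb(x)\,dF_1(x)\le C/\nu .
\end{equation}
If $(x-v)/(1+|v|)$ exceeds one, then it is at most $x$. So the second term of \eqref{eq:step} contributes $O(\nu^{-2})$. The first term also contributes $O(\nu^{-2})$ on the set where $|x-v|>(1+|v|)/2$. On the complementary set, $f_1(x)\le C/(1+|v|)$, and it contributes $O(1/\nu)$. This proves \eqref{eq:stepv}.

\emph{Superposition.} Put $w_n(x)=w(-\infty)+\int\Phi_v(x)\,dw(v)$. Since $|\Phi_v(z)|\le Cn^{1/4}e^{b_1|\im z|}$ uniformly in $v$, the function $w_n$ has type $b_1$ and is $O(n^{1/4})$ on $\R$. Minkowski's inequality and \eqref{eq:stepv} give $\int e_n^2\Gb\,dF_1\le C/\nu$. By Lemma \ref{lem:vt} with $\eta=1/8$, and by \eqref{eq:nu},
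\[
M_n(\cV)\le C/N_n+O(n^{-1/8}).
\]
The last term is negligible because $N_n\le1+2\sqrt L$. \qed

\end{document}
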